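\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bbm,braket}
\usepackage[T1]{fontenc}
\usepackage{palatino,fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cD}{\mathcal{D}}
\newcommand*{\cI}{\mathcal{I}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\tR}{\widetilde{\mathcal{R}}_{\sigma,\mathcal{N}}}
\newcommand*{\eye}{\mathbbm{1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Dimension-free stability of Ruskai's equality condition\\ in the operator norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
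\maketitle

\begin{abstract}
For strictly positive matrices, a quantum channel $\cN$ preserves the relative entropy of $\rho$ to $\sigma$ exactly when Ruskai's condition $\log\rho-\log\sigma=\cN^\dag[\log\cN(\rho)-\log\cN(\sigma)]$ holds. We prove, in every finite dimension, that if the relative entropy decreases by less than $\eta\delta$, then some state within trace distance $\eta$ of $\rho$ satisfies this condition up to $\delta$ in the \emph{operator norm}. The state $\rho$ may be singular. Likewise, a state with conditional mutual information less than $\eta\delta$ is within $\eta$ of a strictly positive state $\tau$ with $\|\log\tau^{ABC}+\log\tau^B-\log\tau^{AB}-\log\tau^{BC}\|<\delta$, although it may be far from every Markov chain. The first trade-off is sharp for $\eta<1/2$, and the second is sharp up to a universal factor for small $\eta$ and $\delta$. For $n$ copies, the least operator norm per copy tends to the relative entropy decrease, or to the conditional mutual information, as $n\to\infty$ and then $\eta\to0$.
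\end{abstract}

\section{Introduction}

Let $\rho$ be a density matrix and $\sigma$ a nonnegative matrix with $\supp(\rho)\subseteq\supp(\sigma)$. Their relative entropy $S(\rho\|\sigma)\equiv\tr\rho(\log\rho-\log\sigma)$ cannot increase under a completely positive and trace preserving (cptp) map $\cN$, that is,
\begin{equation}
\Delta(\rho,\sigma,\cN)\equiv S(\rho\|\sigma)-S[\cN(\rho)\|\cN(\sigma)]\ge0 .
\end{equation}
A special case is the nonnegativity of the conditional mutual information
\begin{equation}
I(A:C|B)_\rho\equiv S(\rho^{AB})+S(\rho^{BC})-S(\rho^B)-S(\rho^{ABC}),
\end{equation}
where $S(\rho)\equiv-\tr\rho\log\rho$. All dimensions are finite and all logarithms are natural.

The case of equality has three well-known descriptions, which we recall for strictly positive matrices. Petz \cite{petz86,petz88} showed that $\Delta=0$ if and only if one cptp map recovers both $\rho$ and $\sigma$ from their images, and if and only if
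\begin{equation}
\label{petz}
\rho^{it}\sigma^{-it}=\cN^\dag\left[\cN(\rho)^{it}\cN(\sigma)^{-it}\right]\quad\text{for all real }t .
\end{equation}
Ruskai's condition \cite{ruskai} is $G_{\sigma,\cN}(\rho)=0$, or $H(\rho)=0$ in the tripartite case, where
\begin{align}
\label{defG}
G_{\sigma,\cN}(\rho)&\equiv\log\rho-\log\sigma-\cN^\dag\left[\log\cN(\rho)-\log\cN(\sigma)\right],\\
\label{defH}
H(\rho)&\equiv\log\rho^{ABC}+\log\rho^B-\log\rho^{AB}-\log\rho^{BC}.
\end{align}
Finally, Hayden, Jozsa, Petz and Winter \cite{hjpw} found the structure of the states with $I(A:C|B)=0$, the Markov chains.

One would like to know how much of this survives when $\Delta$ is merely small, with bounds that are free of the dimension. Recovery by a cptp map survives, by the theorem of Fawzi and Renner \cite{fr} and its refinements \cite{jrsww,sbt,raw,yang-dpe}. The structure theorem does not: a state with small conditional mutual information can be far from all Markov chains \cite{ilw,csw}.

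Ruskai's condition says that $\rho$ is a fixed point of the non-linear map
\begin{equation}
\tR(\rho)\equiv\exp\left\{\log\sigma+\cN^\dag\left[\log\cN(\rho)-\log\cN(\sigma)\right]\right\}.
\end{equation}
The inequality $\tr\tR(\rho)\le\tr\rho$ was proved by Datta and Wilde \cite{dw} and extended to nonnegative matrices by Sharma \cite{sharma}. Since $\Delta=S[\rho\|\tR(\rho)]$, it shows that a small $\Delta$ keeps $\tR(\rho)$ close to $\rho$ in the trace norm (see also Refs.~\cite{cl,kb,lz}). This is a statement about averages, and it says little about the logarithms that the condition equates. Indeed, a bound on the operator norm $\|H(\rho)\|$ is used in many-body theory as a separate and stronger property than a bound on $I(A:C|B)_\rho=\tr\rho H(\rho)$ \cite{kkb,cgkr}. The closest results that we know concern a state-weighted norm \cite{yang-mod}, or restrict attention to a class of ``log-stable'' states \cite{dmr}.

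At the given state, no bound on the operator norm is possible. For $\cN=\tr$, $\sigma=\mathrm{diag}(1-s,s)$ and $\rho=\mathrm{diag}(1-s^2,s^2)$, we have $\Delta\to0$ and $\|G_{\sigma,\cN}(\rho)\|\to\infty$ as $s\to0$. The right question is whether some \emph{nearby} state $\tau$ has a small $\|G_{\sigma,\cN}(\tau)\|$ or $\|H(\tau)\|$. This is a problem of self-consistency: all four logarithms in $H(\tau)$ must come from the same $\tau$, and they must cancel even on its least likely eigenvectors. We answer the question as follows.
\begin{itemize}
\item If $\Delta(\rho,\sigma,\cN)<\eta\delta$, then $\|G_{\sigma,\cN}(\tau)\|<\delta$ on $\supp(\sigma)$ for some $\tau$ with that support and within trace distance $\eta$ of $\rho$. Here $\cN$ need only be positive and trace preserving. The same holds for $I(A:C|B)$ and $H$, and for a multipartite version of these (Theorem~\ref{main}).
\item For cptp maps and many copies, the least such norm per copy tends to $\Delta$, or to $I(A:C|B)$, when the number of copies goes to infinity and then $\eta\to0$ (Theorem~\ref{aep}).
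\item The product $\eta\delta$ is the exact threshold for $G_{\sigma,\cN}$ when $\eta<1/2$. It is the threshold for $H$ up to a universal factor when $\eta$ and $\delta$ are small (Theorem~\ref{sharp}). The analogous statement for \eqref{petz} is false (Section~\ref{discuss}).
\end{itemize}
For $\cN=\tr$, the first item is a two-sided logarithmic relative of the substate theorem \cite{jrs}. It can therefore be read as a substate theorem for differences of relative entropies.

Our starting point is that \eqref{defG} and \eqref{defH} are the gradients of $\Delta$ and $I(A:C|B)$, a viewpoint familiar in physics (see, e.g., Ref.~\cite{lm}). Ekeland's principle \cite{ekeland} finds small gradients near approximate minimizers by adding a norm as a penalty. By itself this is not enough, because the penalized minimizer may be singular, and then the gradient is uncontrolled on its kernel. We show that the support of a singular minimizer must satisfy a polynomial identity, and deduce that almost every linear perturbation makes all minimizers strictly positive.

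Besides standard entropy inequalities, we use three known results. First, $\Delta\ge0$ for all positive trace preserving maps \cite{mr}. Second, if two density matrices on $XY$ differ by $u\le1$ in the trace norm, then their conditional entropies $S(X|Y)$ differ by at most $4u\log\dim X+2h_2(u)$, where $h_2$ is the binary entropy \cite{af}. Third, by Ref.~\cite[Theorem 2]{lw}, every measurement $\mathcal M$ on $AC$ that uses local operations and one-way classical communication satisfies
\begin{equation}
\label{liwinter}
I(A:C|B)_\rho\ge\inf_{\mu\text{ separable}}S\left[\mathcal M(\rho^{AC})\,\|\,\mathcal M(\mu)\right].
\end{equation}

\section{Main result}

We write $\|\cdot\|$ for the operator norm and $T(\rho,\tau)\equiv\frac12\|\rho-\tau\|_1$ for the trace distance. The support projector of a nonnegative $X$ is $\Pi_X$, and $P^\bot\equiv\eye-P$ for a projector $P$. We set $\log X$ equal to zero on the kernel of $X$. The positive and negative parts of a Hermitian $Z$ are $Z_\pm$, so that $Z=Z_+-Z_-$. Let $[k]\equiv\{1,\dots,k\}$.

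\begin{definition}
\label{cases}
We treat two cases together. In each, $\rho$ is a density matrix on a space $\cH$ of dimension $d$, and $\tau$ is a strictly positive density matrix on $\cH$.

\emph{Case A.} A nonzero nonnegative $\sigma$ and a positive trace preserving map $\cN$ are given. We take $\cH=\supp(\sigma)$, restrict $\cN$ to matrices on $\cH$, and put
\begin{equation}
\Delta(\rho)\equiv\Delta(\rho,\sigma,\cN),\qquad G(\tau)\equiv G_{\sigma,\cN}(\tau).
\end{equation}

\emph{Case B.} The space $\cH$ is a tensor product of $m$ systems, and a partition $[k-1]=A_k\cup B_k$ is given for each $k\in[m]$. Either part may be empty, but system $m$ and the joint system $A_m$ have dimension at least two. We put
\begin{equation}
\Delta(\rho)\equiv\sum_{k=1}^mI(A_k:k|B_k)_\rho,\qquad
G(\tau)\equiv\log\tau-\sum_{k=1}^m\left(\log\tau^{B_k\cup\{k\}}-\log\tau^{B_k}\right).
\end{equation}
\end{definition}

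In Case A, $G(\tau)=\log\tau-\log\tR(\tau)$ for the extension of $\tR$ to nonnegative matrices given in Ref.~\cite{sharma}. In Case B, the choice $m=3$, $B_2=\{1\}$, $B_3=\{2\}$ gives $\Delta=I(A:C|B)$ and $G=H$. (If $A$ or $C$ is one dimensional, then $H=0$ and there is nothing to prove.)

\begin{theorem}[Stability of Ruskai's condition]
\label{main}
In either case, let $0<\eta\le1$, $\delta>0$ and $\Delta(\rho)<\eta\delta$. Then there is a strictly positive density matrix $\tau$ on $\cH$ with
\begin{equation}
T(\rho,\tau)<\eta\qquad\text{and}\qquad\|G(\tau)\|<\delta .
\end{equation}
\end{theorem}

We extend $\Delta$ and $G$ to all nonnegative matrices $\omega$ by writing them in the common form
\begin{equation}
\label{form}
\Delta(\omega)=\tr Y\omega+\sum_jc_j\tr\cN_j(\omega)\log\cN_j(\omega),\qquad
G(\omega)=Y+\sum_jc_j\,\cN_j^\dag[\log\cN_j(\omega)],
\end{equation}
where the $\cN_j$ are positive and trace preserving, and $\sum_jc_j=0$. In Case A, $Y=\cN^\dag[\log\cN(\sigma)]-\log\sigma$, and the maps are the identity and $\cN$, with coefficients $1$ and $-1$. In Case B, $Y=0$, and each $k$ contributes the marginals on $[k]$ and $B_k$ with coefficient $1$, and those on $[k-1]$ and $B_k\cup\{k\}$ with coefficient $-1$. The marginal on the empty set is the trace.

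Then $\Delta$ is continuous, $\Delta(t\omega)=t\Delta(\omega)\ge0$ for $t\ge0$, and $\Delta(\omega)=\tr\omega G(\omega)$. For strictly positive $\omega$ we have $\cN_j^\dag(\Pi_{\cN_j(\omega)})=\eye$, and so $G(t\omega)=G(\omega)$ for $t>0$. Moreover,
\begin{equation}
\label{normalize}
T\left(\rho,\frac{\omega}{\tr\omega}\right)\le\frac12\|\rho-\omega\|_1+\frac12|1-\tr\omega|\le\|\rho-\omega\|_1 .
\end{equation}
Theorem~\ref{main} therefore follows from the next statement, on choosing $\lambda<\delta$ and $\kappa>0$ with $\Delta(\rho)+\kappa<\eta\lambda$ and taking $\tau=\omega/\tr\omega$.

\begin{proposition}
\label{variational}
In either case, let $\kappa>0$ and $\Delta(\rho)+\kappa<\lambda<\delta$. Then there is a strictly positive matrix $\omega$ with $\|G(\omega)\|<\delta$ and
\begin{equation}
\label{descent}
\Delta(\omega)+\lambda\|\omega-\rho\|_1\le\Delta(\rho)+\kappa .
\end{equation}
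\end{proposition}

\begin{proof}
If $G$ vanishes on all strictly positive matrices, then any such $\omega$ close enough to $\rho$ will do. Assume that it does not. Fix $\varepsilon\in(0,1)$ with $\lambda+2\varepsilon\le\delta$ and $(\lambda+\varepsilon)d\varepsilon\le\kappa$. For Hermitian $X$, let
\begin{equation}
g(X)\equiv\tr\left[(X^2+\varepsilon^2\eye)^{1/2}-\varepsilon\eye\right].
\end{equation}
This function is smooth, $g(0)=0$, and $g(X)\ge\|X\|_1-d\varepsilon$. Its gradient $\nabla g(X)=X(X^2+\varepsilon^2\eye)^{-1/2}$ has norm less than one. For a Hermitian $L$ with $\|L\|<\varepsilon$, define
\begin{equation}
\Phi_L(\omega)\equiv\Delta(\omega)+(\lambda+\varepsilon)\,g(\omega-\rho)+\tr L(\omega-\rho),\qquad\omega\ge0 .
\end{equation}
We have $\Phi_L(\omega)\ge\Delta(\omega)+\lambda\|\omega-\rho\|_1-\kappa$ and $\Phi_L(\rho)=\Delta(\rho)$. Hence $\Phi_L$ attains its minimum, and every minimizer satisfies \eqref{descent}. No minimizer is zero, since $\lambda>\Delta(\rho)+\kappa$.

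We first derive two conditions on a minimizer $\omega$. Let $P\equiv\Pi_\omega$ and
\begin{equation}
J(\omega)\equiv G(\omega)+(\lambda+\varepsilon)\nabla g(\omega-\rho).
\end{equation}
For any matrix $K$, the curve $\omega_t=(\eye+tK)\omega(\eye+tK)^\dag$ is nonnegative for all real $t$. By Lemma~\ref{expand} and $\sum_jc_j=0$, the function $\Phi_L(\omega_t)$ is differentiable at $t=0$, with derivative $2\operatorname{Re}\tr K\omega[J(\omega)+L]$. This vanishes for every $K$, and so
\begin{equation}
\label{first}
J(\omega)+L=P^\bot[J(\omega)+L]P^\bot .
\end{equation}
Next, let $X\ge0$. Since $\omega$ lies between two positive multiples of $P$, the matrices $\cN_j(\omega)$ and $\cN_j(P)$ have the same support. As $t\downarrow0$, Lemma~\ref{expand} gives
\begin{equation}
\label{defW}
\Phi_L(\omega+tX)-\Phi_L(\omega)=(t\log t)\tr XW(P)+O(t),\qquad
W(P)\equiv\sum_jc_j\,\cN_j^\dag\left(\Pi^\bot_{\cN_j(P)}\right).
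\end{equation}
The left side is nonnegative, whereas $t\log t$ is negative and dominates $t$. Therefore
\begin{equation}
\label{second}
W(P)\le0 .
\end{equation}

If $P=\eye$, then \eqref{first} gives $\|G(\omega)\|<\lambda+2\varepsilon\le\delta$ and we are done. It thus suffices to show that the matrices $L$ for which $\Phi_L$ has a singular minimizer form a Lebesgue null set.

Suppose that $\omega$ is a singular minimizer. We encode $\omega$ and the undetermined block of $L$ in a single Hermitian matrix,
\begin{equation}
Z\equiv\omega-P^\bot(\eye+L)P^\bot .
\end{equation}
Since $\eye+L$ is strictly positive, $Z$ is invertible, $Z_+=\omega$, and $Z_-=P^\bot(\eye+L)P^\bot$. By \eqref{first}, $L$ can be read off from $Z$:
\begin{equation}
L=\Psi(Z)\equiv Z_--\Pi_{Z_-}+\Pi_{Z_-}J(Z_+)\Pi_{Z_-}-J(Z_+).
\end{equation}
The map $\Psi$ does not depend on $L$. Let $\Theta$ be the polynomial of Lemma~\ref{supports}, and let $\cE$ be the set of invertible Hermitian $Z$ with $Z_+\ne0$, $Z_-\ne0$ and $\Theta(\Pi_{Z_+})=0$. By \eqref{second}, our $Z$ lies in $\cE$, and so $L\in\Psi(\cE)$.

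The set $\cE$ is null. Indeed, for a projector $P\ne0,\eye$, the function $U\mapsto\Theta(UPU^\dag)$ is real analytic on the connected group of unitaries, and it is not identically zero by Lemma~\ref{supports}. Hence, for each $Z$, the unitaries with $UZU^\dag\in\cE$ have Haar measure zero. Lebesgue measure is invariant under unitary conjugation, so Fubini's theorem shows that $\cE$ is null.

Finally, split $\cE$ into finitely many parts according to the ranks of the matrices $\cN_j(Z_+)$, and fix a point $Z_0$ of one part. The matrices $Z_\pm$ and $\Pi_{Z_-}$ are smooth functions of an invertible $Z$. For $Z$ near $Z_0$ in the same part, the nonzero eigenvalues of $\cN_j(Z_+)$ stay away from zero, because the rank is fixed. There $\log\cN_j(Z_+)=f[\cN_j(Z_+)]$, where $f$ equals zero near zero and equals the logarithm near the nonzero eigenvalues at $Z_0$. So on each part, $\Psi$ is locally the restriction of a smooth map from Hermitian $d\times d$ matrices to Hermitian $d\times d$ matrices. Such maps take null sets to null sets, and countably many neighbourhoods cover each part. Hence $\Psi(\cE)$ is null, and any $L\notin\Psi(\cE)$ with $\|L\|<\varepsilon$ completes the proof.
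\end{proof}

Theorem~\ref{main} loses a factor $1/\eta$ against the trivial bound $\|G(\tau)\|\ge\Delta(\tau)$. This loss disappears for many copies. Let $\Delta_n$ and $G_n$ denote the quantities of Definition~\ref{cases} on $\cH^{\otimes n}$. In Case A they are formed with $\sigma^{\otimes n}$ and $\cN^{\otimes n}$, and in Case B the $n$ copies of each system are grouped together. Define
\begin{equation}
D_n^\eta(\rho)\equiv\inf\left\{\|G_n(\tau)\|:\ \tau>0,\ \tr\tau=1,\ T(\rho^{\otimes n},\tau)\le\eta\right\}.
\end{equation}

\begin{theorem}[Asymptotic equipartition]
\label{aep}
In Case A with $\cN$ cptp, and in Case B, every density matrix $\rho$ on $\cH$ and every $\eta\in(0,1)$ satisfy
\begin{equation}
(1-\eta)\Delta(\rho)\le\liminf_{n\to\infty}\frac{D_n^\eta(\rho)}n\le\limsup_{n\to\infty}\frac{D_n^\eta(\rho)}n\le\Delta(\rho).
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{slope} in Appendix~\ref{copies} provides numbers $\varepsilon_n\to0$ such that
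\begin{equation}
\label{slope-eq}
\Delta_n(\omega)\ge n\left[1-\tr(\rho^{\otimes n}-\omega)_+\right]\Delta(\rho)-n\varepsilon_n
\qquad\text{if }\omega\ge0\text{ and }\tr\omega\le2 .
\end{equation}
For a density matrix $\tau$ we have $\tr(\rho^{\otimes n}-\tau)_+=T(\rho^{\otimes n},\tau)$. The lower bound thus follows from $\|G_n(\tau)\|\ge\Delta_n(\tau)$.

For the upper bound, fix $\gamma>0$ and let $n>1/\gamma$. Since $\Delta_n(\rho^{\otimes n})=n\Delta(\rho)$, we can apply Proposition~\ref{variational} to $\rho^{\otimes n}$ with $\kappa=1$, $\lambda=n[\Delta(\rho)+\gamma]$ and $\delta=n[\Delta(\rho)+2\gamma]$. Put $u\equiv\|\omega-\rho^{\otimes n}\|_1$. By \eqref{descent}, $u<1$, and so $\tr\omega\le2$. Inserting \eqref{slope-eq} in \eqref{descent} gives
\begin{equation}
n(1-u)\Delta(\rho)-n\varepsilon_n+n[\Delta(\rho)+\gamma]u\le n\Delta(\rho)+1 .
\end{equation}
Hence $u\le(\varepsilon_n+1/n)/\gamma$, which tends to zero. By \eqref{normalize}, $D_n^\eta(\rho)\le n[\Delta(\rho)+2\gamma]$ for large $n$, and $\gamma$ was arbitrary.
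\end{proof}

\section{Discussion}
\label{discuss}

We begin with what the operator norm provides. In Case A, Weyl's inequality shows that each eigenvalue of $\tR(\tau)$, however small, agrees with the corresponding eigenvalue of $\tau$ within a factor $e^{\pm\delta}$. Also, for \emph{every} density matrix $\omega$ on $\cH$,
\begin{equation}
|\Delta(\omega,\sigma,\cN)-\Delta(\omega,\tau,\cN)|=|\tr\omega G(\tau)|<\delta .
\end{equation}
So a small loss at the single state $\rho$ yields a nearby state that can replace the reference $\sigma$ for all inputs at once. In the tripartite case, every density matrix $\omega$ satisfies
\begin{multline}
S(\omega\|\tau)+S(\omega^B\|\tau^B)-S(\omega^{AB}\|\tau^{AB})-S(\omega^{BC}\|\tau^{BC})\\
=I(A:C|B)_\omega-\tr\omega H(\tau)>-\delta ,
\end{multline}
so the relative entropy to $\tau$ is strongly superadditive up to $\delta$. The log-Euclidean R\'enyi conditional mutual information of Ref.~\cite{raw}, which equals $\frac1{\alpha-1}\log\tr\exp[\log\tau+(\alpha-1)H(\tau)]$, is less than $\delta$ for all orders $\alpha$ simultaneously.

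For a classical tripartite state, Pinsker's inequality lets us take $H(\tau)=0$ as soon as $2\eta^2>I(A:C|B)$. For quantum states the trade-off of Theorem~\ref{main} is unavoidable.

\begin{theorem}[Optimality]
\label{sharp}
(i) For $0<\eta<1/2$, $\delta>0$ and $\varepsilon>0$, there are qubit states $\rho,\sigma$ and a cptp map $\cN$ with $\Delta(\rho,\sigma,\cN)<\eta\delta+\varepsilon$ such that every strictly positive density matrix $\tau$ with $T(\rho,\tau)\le\eta$ has $\|G_{\sigma,\cN}(\tau)\|\ge\delta$.

(ii) For $0<\eta\le1/20$ and $0<\delta\le1/40$, there is a state $\rho$ with $I(A:C|B)_\rho\le1600\,\eta\delta$ such that every strictly positive density matrix $\tau$ with $T(\rho,\tau)\le\eta$ has $\|H(\tau)\|\ge\delta$.
\end{theorem}

\begin{proof}
(i) Choose $\eta'\in(\eta,1/2)$ with $\eta'\delta<\eta\delta+\varepsilon$. Let $\cN$ erase its input with probability $p$, and let
\begin{equation}
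\rho=\mathrm{diag}(\eta',1-\eta'),\qquad\sigma=\mathrm{diag}(s,1-s),\qquad s=(\eta'-\eta)e^{-\delta/p}.
\end{equation}
Then $\Delta=pS(\rho\|\sigma)\to\eta'\delta$ as $p\to0$, and $G_{\sigma,\cN}(\tau)=p(\log\tau-\log\sigma)$. If this has norm less than $\delta$, then by Weyl's inequality the smaller eigenvalue of $\tau$ is less than $se^{\delta/p}=\eta'-\eta$. The same inequality then gives $T(\rho,\tau)=\|\rho-\tau\|>\eta$.

(ii) Let $k=\lfloor1/(10\delta)\rfloor-1$, so that $k\ge3$ and $k\ge1/(20\delta)$. Following Ref.~\cite{csw}, let $\zeta$ be the normalized projector on the antisymmetric subspace of $(\mathbb C^{2k})^{\otimes k}$. Let $A$ and $C$ be the first and last factors, and $B$ the rest. The marginal on $l$ factors has entropy $\log\binom{2k}l$, and hence
\begin{equation}
\label{anti}
I(A:C|B)_\zeta=\log\frac{k(k+2)}{k^2-1}\le\frac4k .
\end{equation}
Add a basis vector $\ket*$ to each of $A$, $B$ and $C$. With $p=20\eta$, let $\rho=p\zeta+(1-p)\ket{{*}{*}{*}}\bra{{*}{*}{*}}$. Then $I(A:C|B)_\rho=pI(A:C|B)_\zeta\le1600\,\eta\delta$.

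Let $\tau$ be as in the statement, so that $\|\tau-\rho\|_1\le p/10$, and let $M$ be the projector on the original space of $A$. Since $M\rho=p\zeta$, we have $\|M\tau\|_1\le11p/10$ and $q\equiv\tr M\tau\ge9p/10$. For small $u>0$, measure $A$ with the Kraus operators $\sqrt{2u-u^2}\,M$ and $\eye-uM$, and record the outcome in a register $X$. Monotonicity and the chain rule give $I(A:C|B)_\tau\ge I(AX:C|B)\ge I(A:C|BX)$, that is,
\begin{equation}
\Delta(\tau)\ge(2u-u^2)\,\Delta(M\tau M)+\Delta[(\eye-uM)\tau(\eye-uM)].
\end{equation}
Put $\tau'\equiv M\tau M/q$. Letting $u\downarrow0$ and using Lemma~\ref{expand}, we get
\begin{equation}
\label{local}
q\,I(A:C|B)_{\tau'}\le\operatorname{Re}\tr M\tau H(\tau)\le\frac{11p}{10}\|H(\tau)\| .
\end{equation}

Now measure $A$ and $C$ in the same Haar random basis, and record only whether the outcomes agree. Agreement corresponds to the operator $\Pi_{\rm sym}/(k+1)$, where $\Pi_{\rm sym}$ projects on the symmetric subspace of $AC$. A separable state has weight at least $1/2$ on this subspace, so it gives agreement with probability $y\ge1/[2(k+1)]$. The state $\tau'$ has weight at most $p/(10q)\le1/9$ there, so its probability of agreement is $x\le y/4$. The relative entropy of the two binary distributions is at least $(\sqrt y-\sqrt x)^2\ge y/4$. Thus \eqref{liwinter} gives $I(A:C|B)_{\tau'}\ge1/[8(k+1)]$, and \eqref{local} gives $\|H(\tau)\|\ge1/[10(k+1)]\ge\delta$.
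\end{proof}

Theorem~\ref{main} also strengthens the known failure of the structure theorem. A Markov chain has a separable $AC$ marginal \cite{hjpw}, so its trace distance from $\zeta$ is at least $1/2$. By \eqref{anti}, for any $\eta\in(0,1/2)$ and $\delta>0$ we can apply Theorem~\ref{main} to $\zeta$ with $k$ large. This gives a strictly positive $\tau$ with $\|H(\tau)\|<\delta$ whose trace distance from every Markov chain exceeds $1/2-\eta$.

Ruskai's condition is the derivative of \eqref{petz} at $t=0$, but \eqref{petz} itself is not stable in our sense. Let $\cN$ measure an input $x\in\{0,\dots,n\}$ and output $x$ or $x+1$. The latter has probability $p\in(0,1)$ if $x=0$, and $1/2$ otherwise. Take $\rho=\ket0\bra0$ and $\sigma=\mathrm{diag}(\frac1{2p},2,4,\dots,2^n)$. Then $\cN(\sigma)_y=3\cdot2^{y-2}$ for $1\le y\le n$, and $\Delta=p\log3$. Suppose that a strictly positive density matrix $\tau$ satisfies \eqref{petz} up to $1/20$ in the operator norm for all $|t|\le1$, and put $r_y\equiv\cN(\tau)_y/\cN(\sigma)_y$. The left side of \eqref{petz} is unitary and the right side is diagonal, so
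\begin{equation}
\tfrac12\left|r_x^{it}+r_{x+1}^{it}\right|\ge\tfrac{19}{20},\qquad1\le x\le n,\quad|t|\le1 .
\end{equation}
Hence $|\log(r_{x+1}/r_x)|\le2\arccos\frac{19}{20}<\log2$, and $\cN(\tau)_y$ is increasing for $1\le y\le n$. This gives $1\ge n\,\cN(\tau)_1\ge np\bra0\tau\ket0$. Choosing $p=n^{-1/2}$, we find that $\Delta\to0$ while $T(\rho,\tau)\to1$.

Nor can one always treat two conditions with the same $\tau$. The equal mixture of $\ket{000}$ and $\ket{111}$ on three qubits has $I(1:2|3)=I(1:3|2)=0$ and $I(1:23)=\log2$. Suppose that both of the corresponding operators $H(\tau)$ have norm at most $\delta$, and let $E_i$ be the normalized partial trace over qubit $i$, followed by tensoring with its identity. Then $\|(1-E_1)(1-E_i)\log\tau\|\le4\delta$ for $i=2,3$, and so $\|(1-E_1)(1-E_2E_3)\log\tau\|\le8\delta$. Thus $\log\tau$ is within $8\delta$ of the sum of an operator on $1$ and an operator on $23$, which gives $I(1:23)_\tau\le16\delta$. For small $\delta$, such a $\tau$ cannot be near the mixture.

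\section{Conclusions}

In finite dimensions, a small decrease of the relative entropy, or a small conditional mutual information, implies that a nearby state satisfies Ruskai's equality condition with a small error in the operator norm. The bounds are free of the dimension and cover singular states. The nearby state comes from a generic perturbation, and we have no closed formula for it. Our conclusion compares logarithms. Since the exponential is not operator monotone, it does not give a cptp recovery map with a multiplicative error in the operator order. We leave that question, and the infinite dimensional case, open.

\appendix

\section{Lemmata}

\begin{lemma}
\label{expand}
Let $X_t$ be a Hermitian matrix that is polynomial in the real variable $t$, with derivative $\dot X$ at $t=0$, and let $h(X)\equiv\tr X\log X$. If $X_t\ge0$ for small $t\ge0$, then
\begin{equation}
h(X_t)=h(X_0)+(t\log t)\tr\dot X\,\Pi^\bot_{X_0}+O(t)\qquad\text{as }t\downarrow0 .
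\end{equation}
If $X_t\ge0$ for small $t$ of both signs, then $h(X_t)$ is differentiable at $t=0$ with derivative $\tr\dot X(\log X_0+\eye)$.
\end{lemma}

\begin{proof}
By Rellich's theorem \cite[Section II.6]{kato}, the eigenvalues $\mu_i(t)$ and orthonormal eigenvectors $v_i(t)$ can be chosen analytic in $t$, and $\mu_i'(0)=\bra{v_i(0)}\dot X\ket{v_i(0)}$. If $\mu_i(0)>0$, then $\mu_i\log\mu_i$ is smooth with derivative $\mu_i'(0)[\log\mu_i(0)+1]$. If $\mu_i(0)=0<\mu_i'(0)$, it equals $\mu_i'(0)\,t\log t+O(t)$. If $\mu_i(0)=\mu_i'(0)=0$, it is $o(t)$. Summing over $i$ gives the first claim. Under the second hypothesis, $\mu_i(0)=0$ forces $\mu_i'(0)=0$, and the second claim follows.
\end{proof}

\begin{lemma}
\label{supports}
In either case of Definition~\ref{cases}, suppose that $G$ does not vanish on all strictly positive matrices, and let $W$ be as in \eqref{defW}. Then there is a matrix-valued polynomial $\Theta$ such that
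\begin{enumerate}
\item[(i)] $\Theta(P)=0$ for every nonzero projector $P$ with $W(P)\le0$, and
\item[(ii)] for each $0<r<d$, some projector $P$ of rank $r$ has $\Theta(P)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Case A, let $\Theta(P)\equiv\cN(P)\cN(\eye-P)$. We have $W(P)=P^\bot-\cN^\dag(\Pi^\bot_{\cN(P)})$, and so
\begin{equation}
\tr P^\bot W(P)=\tr\cN(P^\bot)\,\Pi_{\cN(P)}\ge0 .
\end{equation}
If $W(P)\le0$, this trace is zero. Then $\cN(P)$ and $\cN(P^\bot)$ have orthogonal supports, which proves (i).

Suppose that (ii) fails for some $r$. For any two orthogonal pure states $\psi$ and $\varphi$, there is a projector $P$ of rank $r$ with $\psi\le P$ and $\varphi\le P^\bot$. Hence $\cN(\psi)$ and $\cN(\varphi)$ have orthogonal supports. In particular, $\cN(\psi)$ is a direct summand of $\cN(\eye)$, so $S[\cN(\psi)]$ takes only finitely many values. Being continuous in $\psi$, it equals a constant $s$. The spectral decomposition of $\omega$ now gives $h[\cN(\omega)]=h(\omega)-s\tr\omega$, so $\Delta$ is linear. It is nonnegative and vanishes at $\sigma$, which is strictly positive on $\cH$. Thus $\Delta$ is identically zero. By Lemma~\ref{expand}, $G(\omega)$ is the gradient of $\Delta$ at each strictly positive $\omega$, so it vanishes, contrary to the hypothesis.

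In Case B, write $A$, $B$ and $C$ for $A_m$, $B_m$ and system $m$. Let $a\equiv\ket1\bra0$ act on $A$, let $c\equiv\ket0\bra1$ act on $C$, and put
\begin{equation}
\Theta(P)\equiv Pa(\eye-P)cP .
\end{equation}
For $V\subseteq[m]$, let $\Pi^V$ be the support projector of the marginal of $P$ on $V$, tensored with the identity elsewhere. These projectors decrease as $V$ grows, $\Pi^{[m]}=P$, and
\begin{equation}
W(P)=\sum_{k=1}^m\left(\Pi^{[k-1]}+\Pi^{B_k\cup\{k\}}-\Pi^{B_k}-\Pi^{[k]}\right).
\end{equation}
Multiplying on both sides by $\Pi^{AB}=\Pi^{[m-1]}$ removes the terms with $k<m$. So $W(P)\le0$ implies
\begin{equation}
\Pi^{AB}\left(\Pi^{BC}-P\right)\Pi^{AB}\le0 .
\end{equation}
Since $\Pi^{BC}-P$ is a projector, we get $(\Pi^{BC}-P)\Pi^{AB}=0$, that is, $P=\Pi^{BC}\Pi^{AB}$. Now $a$ commutes with $\Pi^{BC}$ and $c$ commutes with $\Pi^{AB}$, so
\begin{equation}
PaPcP=P\,\Pi^{BC}ac\,\Pi^{AB}P=PacP .
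\end{equation}
This proves (i). For (ii), let $\ket v=(\ket{100}+\ket{001})/\sqrt2$ on $ABC$. Choose any $P$ of rank $r$ whose range contains $\ket v$ and is orthogonal to $\ket{000}$. Since $c\ket v=a^\dag\ket v=\ket{000}/\sqrt2$, we have $\bra v\Theta(P)\ket v=1/2$.
\end{proof}

\section{A lower bound for many copies}
\label{copies}

\begin{lemma}
\label{slope}
Under the assumptions of Theorem~\ref{aep}, there are numbers $\varepsilon_n\to0$, independent of $\omega$, for which \eqref{slope-eq} holds.
\end{lemma}

\begin{proof}
For a matrix $K$ on $\cH$, let $K^{(n)}$ be the sum over the $n$ copies of $K$ acting on one copy. Then $\Delta_n$ has the form \eqref{form} with $Y^{(n)}$ and the cptp maps $\cN_j^{\otimes n}$. Put $b\equiv\sum_j|c_j|$ and fix $\gamma>0$. All error terms below are uniform over $\omega\ge0$ with $\tr\omega\le2$.

Let $\theta=(1-s)\rho+s\eye/d$, with $s>0$ so small that $2bS(\rho\|\theta)\le\gamma$. Put $K\equiv G(\theta)+b\log\theta$ and $\nu\equiv\tr\rho K$. For a density matrix $\xi$ on $\cH^{\otimes n}$, monotonicity gives
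\begin{align}
\Delta_n(\xi)&=\tr\xi\,G(\theta)^{(n)}+\sum_jc_jS\left[\cN_j^{\otimes n}(\xi)\,\|\,\cN_j(\theta)^{\otimes n}\right]\label{identity}\\
&\ge\tr\xi\,G(\theta)^{(n)}-bS(\xi\|\theta^{\otimes n})=\tr\xi K^{(n)}+bS(\xi).\label{linear}
\end{align}
Using \eqref{identity} with $n=1$ and $\xi=\rho$, we also get
\begin{equation}
\label{mean}
\nu+bS(\rho)=\tr\rho G(\theta)-bS(\rho\|\theta)\ge\Delta(\rho)-2bS(\rho\|\theta)\ge\Delta(\rho)-\gamma .
\end{equation}
We shall extract from $\omega$ a part on which both terms on the right of \eqref{linear} are nearly as large as they are for $\rho^{\otimes n}$.

We first measure $K^{(n)}$ with Gaussian noise of standard deviation $w=n^{3/4}$. Define
\begin{gather}
\Gamma_x\equiv(2\pi w^2)^{-1/4}\exp\left[-\frac{(K^{(n)}-x\eye)^2}{4w^2}\right],\\
\cD(\omega)\equiv\int_{-\infty}^\infty\Gamma_x\omega\Gamma_x\,dx,\qquad
\cI(\omega)\equiv\int_{n(\nu-\gamma)}^\infty\Gamma_x\omega\Gamma_x\,dx .
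\end{gather}
Let $Q$ be the spectral projector of $K^{(n)}$ for the eigenvalues below $n(\nu-2\gamma)$. Chebyshev's inequality gives
\begin{equation}
\label{cheb}
\tr\cI(\rho^{\otimes n})=1-o(1),\qquad\tr Q\,\cI(\omega)=o(1).
\end{equation}

In an eigenbasis of $K^{(n)}$, the map $\cD$ multiplies an entry with eigenvalues $y,y'$ by $e^{-(y-y')^2/(8w^2)}$. It is therefore the average of conjugation by $(e^{itK})^{\otimes n}$ over a centered Gaussian $t$ of variance $1/(4w^2)$. We claim that
\begin{equation}
\label{gentle}
\Delta_n[\cD(\omega)]=\Delta_n(\omega)+o(n).
\end{equation}
We may take $\tr\omega=1$, and we change one copy at a time, as in Ref.~\cite{dmtl}. Let $\omega_l$ be the same average with the unitary applied to the first $l$ copies only. Then $\omega_l$ and $\omega_{l-1}$ have the same marginal outside copy $l$, and $\|\omega_l-\omega_{l-1}\|_1\le\|K\|/w$. Both properties persist after applying $\cN_j^{\otimes n}$. The difference of the output entropies is thus a difference of conditional entropies of one copy given the others, which is $o(1)$ by Ref.~\cite{af}. The linear term changes by at most $\|Y\|\|K\|/w$. Summing over $l$ proves \eqref{gentle}.

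Next, let $R$ be the spectral projector of $\cI(\omega)$ for the eigenvalues above $e^{-n[S(\rho)-\gamma]}$, and put $\omega'\equiv R^\bot\cI(\omega)$ and $q\equiv\tr\omega'\le2$. The rank of $R$ is at most $2e^{n[S(\rho)-\gamma]}$. By typicality, $\rho^{\otimes n}$ has weight $o(1)$ on all projectors of such rank, uniformly. Since $\cD$ is a mixture of unitary conjugations, $\tr R\,\cI(\rho^{\otimes n})\le\tr R\,\cD(\rho^{\otimes n})=o(1)$. Together with \eqref{cheb} and $\omega\ge\rho^{\otimes n}-(\rho^{\otimes n}-\omega)_+$, this gives
\begin{equation}
\label{weight}
q\ge1-\tr(\rho^{\otimes n}-\omega)_+-o(1).
\end{equation}

Suppose that $q>0$. The bound on the eigenvalues of $\omega'$ gives $qS(\omega'/q)\ge qn[S(\rho)-\gamma]+q\log q$. From $K^{(n)}\ge n(\nu-2\gamma)\eye-2n\|K\|Q$, $\omega'\le\cI(\omega)$ and \eqref{cheb}, we get $\tr\omega'K^{(n)}\ge qn(\nu-2\gamma)-o(n)$. Hence \eqref{linear} and \eqref{mean} give
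\begin{equation}
\label{good}
\Delta_n(\omega')\ge qn\left[\Delta(\rho)-(3+b)\gamma\right]-o(n),
\end{equation}
which also holds when $q=0$.

Finally, the standard bounds on the entropy of a mixture say that
\begin{equation}
0\le h(X+X')-h(X)-h(X')\le(\log2)\tr(X+X')
\end{equation}
for nonnegative $X,X'$. Since $0\le\omega'\le\cD(\omega)$ and $\Delta_n\ge0$, it follows that $\Delta_n[\cD(\omega)]\ge\Delta_n(\omega')-2b$. Combining this with \eqref{gentle}, \eqref{weight} and \eqref{good}, we obtain
\begin{equation}
\Delta_n(\omega)\ge n\left[1-\tr(\rho^{\otimes n}-\omega)_+\right]\Delta(\rho)-2(3+b)\gamma n-o(n).
\end{equation}
As $\gamma>0$ was arbitrary, this proves the lemma.
\end{proof}

\end{document}
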